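\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Provable Adaptation to Every Multiway Domain\\
via Hypercontractivity of Low-Rank Tensors}
\author{Claude}
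\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiway zero-shot domain adaptation, $d^M$ domains are indexed by $M$ factors with $d$ levels each, their predictors form a low-rank tensor, and data come from a few random domains. The guarantee of Feng, Han and Du for this problem controls the risk averaged over domains. We determine the price of a guarantee for \emph{every} domain. When the predictions at each input have rank $R$ and $M\ge 4dR$, the minimax excess risk on the worst domain is $H^2\,\Theta(dM/R)^{2R-1}$ times the usual fast rate. Here $H$ is the spikiness of the rank-one tensors that can be built from the factor vectors. No separation or eigenvalue condition is needed. For fixed $d$, $R$ and $H$, a number of source domains nearly linear in $M$ suffices, and no non-adaptive design then improves on uniform sampling by more than a constant. The results rest on a new inequality: apart from the spikiness of its factors, a tensor of rank $K$ is as hypercontractive as a polynomial of degree $K-1$, whatever its order. The same holds for matrix coefficients of products of independent $K\times K$ orthogonal matrices.
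\end{abstract}

\section{Introduction}
Data are often collected under a combination of conditions, such as a site, a device and a type of weather. With $M$ factors of $d$ levels each there are $d^M$ combinations, and few can be visited. Feng, Han and Du \cite{FHD} proposed to tie these domains together by a shared representation and a low-rank tensor of linear predictors. They proved that polynomially many uniformly random source domains make the excess risk small \emph{on average} over all domains.

Their motivating applications ask for more than an average. A sensing system is installed at one site, whose conditions may be impossible to reproduce in a testbed. A hospital cares about its own scanner and its own patients. An average guarantee covers targets that are drawn in the same way as the sources. For a specified target it gives a bound that is larger by the factor $d^M$.

Data augmentation raises the same issue. A model is trained on a few compositions of $M$ transformations, and one would like it to work on the least favorable composition. Here the effects of the factors need not even commute.

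There are two reasons why a low-rank error could hide from the sources. The first is visible at rank one: a product of spiky vectors can be concentrated on a single domain. The second is cancellation. The error of a fitted model is a difference of two low-rank tensors. If their components are nearly dependent, it can be far smaller than any component, and flatness of the components gives no direct control of its shape. Entrywise analyses usually exclude this by assuming separated components or eigenvalues bounded from below. Such assumptions fail in simple cases, for instance when all factors have mild effects. This leads to the question
\begin{center}
\textbf{Does accuracy on a few source domains imply accuracy on \emph{every} domain,\\ and at what price?}
\end{center}

\subsection{Our Contributions}
We show that the price of cancellation is polynomial in $M$, and we find its exponent.
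\begin{itemize}
\item \textbf{Rank acts like degree.} For every tensor $f:[d]^M\to\R$ of rank $K$ and every $q\ge4$,
\[
\|f\|_q^2\le H_\infty^2\big((q-1)\,d^{1-2/q}\big)^{K-1}\|f\|_2^2 .
\]
Here $H_\infty$ is the largest ratio $\|g\|_\infty/\|g\|_2$ over rank-one tensors $g$ assembled from the factor vectors of $f$. Apart from $H_\infty$, this is the textbook inequality for polynomials of degree $K-1$, although $f$ typically has degree $M$. It also holds, with $H_\infty=1$, for products of arbitrary orthogonal matrices (Theorem~\ref{thm:hyper}).

\item \textbf{A guarantee for every domain.} Suppose that the predictions at each input have rank $R$, and that $n$ samples are collected in each of $T$ random domains. Once $T$ passes a threshold that does not depend on the desired accuracy, end-to-end empirical risk minimization has excess risk
\[
H_\infty^2\cdot O\big(d(1+M/R)\big)^{2R-1}\cdot\frac{C(\cF)}{nT}
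\]
on all $d^M$ domains simultaneously, where $C(\cF)$ is the metric entropy of the model class. For an arbitrary target distribution over domains, $M$ can be replaced by its R\'enyi divergence from the uniform distribution (Theorem~\ref{thm:main}). Importance weighting would pay a price exponential in this divergence.

\item \textbf{Uniform sampling is minimax optimal.} We prove a lower bound that matches this rate in $H_\infty$, $d$, $M$, $n$, $T$ and $C(\cF)$, up to a factor $C^R$. It holds for \emph{every} non-adaptive choice of source domains (Theorem~\ref{thm:lower}). Appendix B of \cite{FHD} asks how the sources should be chosen, and suggests Latin hypercubes and error-correcting codes. Our bound answers this question for the minimax worst-domain risk, for all $T$ above the threshold.
\end{itemize}
Like those of \cite{FHD}, our guarantees are statistical. We do not claim that the empirical risk can be minimized efficiently.

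\section{Related Work}
The multiway model and its first finite-sample analysis are due to \cite{FHD}. Their bound on the average excess risk contains a term of order $T^{-1/2}$ that remains as $n\to\infty$. Li and Zhang \cite{LZ} obtain minimax rates for linear regression with coefficients of low Tucker rank. They fix the number of factors, observe a full subgrid together with arms along each mode, and assume eigenvalue bounds. Simchowitz, Gupta and Zhang \cite{SGZ} treat unseen combinations of two factors under spectral decay. For general distribution shift, importance weighting bounds depend on the exponential of a R\'enyi divergence \cite{CMM}. Closest in spirit to our approach, Kalavasis, Zadik and Zampetakis \cite{KZZ} use inequalities for low-degree polynomials to obtain transfer beyond bounded density ratios.

In tensor completion, entrywise bounds are known for tensors of fixed order with incoherent and nearly orthogonal factors \cite{CLPC}. Structured sampling can reduce the number of entries that efficient algorithms need, at fixed order and condition number \cite{LMSZ}. The ratio $\|f\|_\infty^2/\|f\|_2^2$ governs the sample size in the analysis of nonlinear least squares in \cite{EST}. Over all low-rank tensors it is as large as $d^M$. Theorem~\ref{thm:hyper} shows that, at fixed rank, spiky factors are the only source of this exponential growth.

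Moment comparison for low-degree polynomials goes back to Bonami \cite{Bon}; see \cite[Chapter 10]{OD} for general product spaces. For exponential sums in continuous variables, it is classical that the number of terms plays the role of the degree, with no separation of frequencies \cite{Naz}. Inequalities of this kind have been used to interpolate Fourier-sparse signals \cite{CKPS}. Their proofs use the structure of an interval, which the grid $[d]^M$ lacks. For products of matrices, exact non-vanishing results appear in work on identity testing \cite{AGKS} and on regular branching programs \cite{BRRY}. Our proof uses the uniform smoothness of $L_q$ \cite{Pin}, which was applied to random matrix products in \cite{HNTW}. The bounds there are in terms of the norms of the matrices, whereas we need a bound relative to the second moment of a single coefficient, however small it is. The step from moment comparison to random samples follows the small-ball method \cite{Men}, with sign patterns counted as in \cite{FHD}.

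\section{Preliminary and Overview}\label{sec:prelim}
\paragraph{Notation.} Let $d\ge2$ and $[d]=\{1,\dots,d\}$. A tensor is a function on $[d]^M$. We write $|\cdot|$ for the Euclidean norm. For a scalar or vector function $a$ on $[d]$ or $[d]^M$, we put $\|a\|_q=(\E|a|^q)^{1/q}$ under the uniform distribution. On $[d]$,
\begin{equation}\label{eq:atoms}
\|a\|_q^2\le d^{1-2/q}\|a\|_2^2\qquad(2\le q\le\infty).
\end{equation}
The symbol $\preceq$ denotes the positive semidefinite order, and projections are orthogonal. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Problem Setup}
In domain $t\in[d]^M$, an input $x\in\mathcal X$ is drawn from a distribution $P$ common to all domains. Its label $y\in[-1,1]$ has conditional mean $f^*(t,x)$. Under the squared loss, the excess risk of a predictor $f$ in domain $t$ is
\[
\cE_t(f)=\int\big(f(t,x)-f^*(t,x)\big)^2\,dP(x).
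\]
The source domains $t^1,\dots,t^T$ are independent and uniform, unless stated otherwise. From source $i$ we receive $n$ independent samples $(x_{ij},y_{ij})$. Given a class $\cF$, the learner outputs
\begin{equation}\label{eq:erm}
\hat f\in\argmin_{f\in\cF}\ \frac1{nT}\sum_{i=1}^T\sum_{j=1}^n\big(f(t^i,x_{ij})-y_{ij}\big)^2 .
\end{equation}
The main example is $f(t,x)=\ip{w_t}{\phi(x)}$, with an unknown representation $\phi:\mathcal X\to\R^p$ and a low-rank tensor of linear predictors $w_t$. Then \eqref{eq:erm} is the squared-loss version of the end-to-end training used in the experiments of \cite{FHD}.

\paragraph{Notions of Complexity.} We let $C(\cF)$ be the logarithm of the covering number of $\cF$ in the supremum norm at scale $1/(nT)$. The next two definitions measure the dependence on the domain. They cover commuting and non-commuting factors together.

\begin{definition}[Balanced cores]
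A map $A:[d]\to\R^{K\times K}$ is a \emph{balanced core} if $\E A^\top A=\E AA^\top=I$. Its \emph{spikiness} is $h_q(A)=\max_{|z|=1}\|Az\|_q$.
\end{definition}

\begin{definition}[Tensors of width $K$]
Fix a \emph{profile} of numbers $1\le h_{m,q}\le h_{m,\infty}$, for $m\in[M]$ and $q\in[4,\infty]$, and put $H_q=\prod_{m}h_{m,q}$. We let $\cT_K$ be the closure of the set of tensors
\begin{equation}\label{eq:train}
f(t)=\ip{u}{A_M(t_M)\cdots A_1(t_1)\,v},\qquad u,v\in\R^K,
\end{equation}
where each $A_m$ is a balanced core with $h_q(A_m)\le h_{m,q}$ for all $q$.
\end{definition}

A direct sum of balanced cores is balanced. By the triangle inequality in $L_{q/2}$, its spikiness is the larger of the two. Hence
\begin{equation}\label{eq:diff}
f,f'\in\cT_K\quad\Longrightarrow\quad f-f'\in\cT_{2K}.
\end{equation}
There are three basic examples.
\begin{enumerate}
\item \emph{All tensors of rank at most $K$.} Let $f(t)=\sum_{k\le K}c_k\prod_m\alpha_{k,m}(t_m)$. We can normalize so that $\|\alpha_{k,m}\|_2=1$. The cores $A_m=\operatorname{diag}(\alpha_{1,m},\dots,\alpha_{K,m})$ are then balanced, and $h_q(A_m)=\max_k\|\alpha_{k,m}\|_q$. Neither the weights $c_k$ nor the angles between components enter. If the factor vectors have entries of arbitrary sign with magnitudes in $[e^{-\gamma},e^{\gamma}]$, we can take $H_\infty\le e^{2\gamma M}$ and, by Hoeffding's lemma, $H_q\le e^{q\gamma^2M/2}$.
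\item \emph{Compositions of transformations.} If every $A_m(j)$ is orthogonal, for example a rotation or a permutation, we can take $H_q=1$.
\item \emph{Additive effects.} A tensor $s(t)=\sum_m s_m(t_m)$ is the limit of $\sin(\eta s)/\eta$ as $\eta\to0$. Using plane rotations as cores, it lies in $\cT_2$ with $H_q=1$.
\end{enumerate}

\section{Theoretical Results}\label{sec:theory}
We first compare the large values of a low-rank tensor with its mean square. We then show that the mean square can be bounded from the source domains. Applying both facts to the prediction error at each input gives the main theorem. Proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}\label{assum}
\begin{enumerate}
\item The functions in $\cF$ take values in $[-1,1]$, and $f^*\in\cF$.
\item For every $f\in\cF$ and $x\in\mathcal X$, the tensor $f(\cdot,x)$ lies in $\cT_R$.
\end{enumerate}
\end{assumption}

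In the model of \cite{FHD}, each of the $p$ coordinates of $w_t$ has rank $K$, so $R\le pK$. If the whole $d\times\dots\times d\times p$ tensor has rank $K$, we can take $R=K$. If $w_t$ is additive in the factors, as the layers in their MNIST experiment are, we can take $R=2$ and $H_\infty=1$ for every $p$. If $w_t$ is obtained from a fixed vector by composing orthogonal maps, we can take $R=p$ and $H_\infty=1$. We do not assume task diversity or identifiability of the representation.

\subsection{Hypercontractivity of Low-Rank Tensors}
\begin{theorem}\label{thm:hyper}
Let $f\in\cT_K$, $4\le q<\infty$ and $0<\theta\le1$. Then
\begin{align}
\|f\|_q^2&\le H_\infty^2\,\big((q-1)\,d^{1-2/q}\big)^{K-1}\|f\|_2^2,\label{eq:hyp1}\\
\|f\|_q^2&\le H_q^{2+2\theta}\,\big(5q\,d^{1-2/q}/\theta\big)^{K-1}\|f\|_2^2,\label{eq:hyp2}\\
\|f\|_\infty^2&\le e^KH_\infty^2\,\big(d\,(3+M/K)\big)^{K-1}\|f\|_2^2.\label{eq:hyp3}
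\end{align}
\end{theorem}

At rank one, $\|f\|_q/\|f\|_2$ is exactly the product of the ratios $\|\alpha_m\|_q/\|\alpha_m\|_2$. Inequality \eqref{eq:hyp2} therefore says that every tensor of rank $K$ behaves almost as well as the worst rank-one tensor built from its factors. The powers of $q$, $d$ and $M$ are sharp (Appendix~\ref{app:sharp}).

The proof strengthens the claim from one coordinate of the state $A_m(t_m)\cdots A_1(t_1)v$ to its projection on an arbitrary subspace. When we remove the last factor, the subspace is replaced by a random one, which we compare with a mixture of fixed subspaces. One of these has the same dimension and costs only the spikiness of the core. The others have larger dimension and cost a factor of order $qd$. The dimension can grow only $K-1$ times, however many factors there are.

\subsection{From Source Domains to All Domains}
For $0<\delta<1/2$ and a sufficiently large absolute constant $C$, put
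\[
T_0=C^R\,H_4^8\,d^{2R-1}\big(dM\log(dMH_4)+\log(1/\delta)\big).
\]
\begin{theorem}\label{thm:sources}
If $T\ge T_0$, then with probability at least $1-\delta$ over the sources,
\[
\|f\|_2^2\le\frac4T\sum_{i=1}^Tf(t^i)^2\qquad\text{for all }f\in\cT_{2R}.
\]
\end{theorem}
The inequality has no additive error, so the same sources serve for every level of accuracy. It is uniform over $\cT_{2R}$, so it holds at all inputs at once, and $T_0$ does not depend on the complexity of the representation class. The factors $d^{2R-1}$ and $dM$ in $T_0$ are each necessary on their own.

\begin{proposition}\label{prop:count}
Let $M\ge2R-1$ and $H>1$. For every set of fewer than $\max\{d^{2R-1},(d-1)M+1\}$ domains, there are two distinct tensors of rank at most $R$ that agree on the set and have a common profile with $H_\infty\le H$.
\end{proposition}

\subsection{Main Theorem}
For a distribution $\nu$ on domains, let $D_2(\nu)=\log\big(d^M\sum_t\nu(t)^2\big)$ be its R\'enyi divergence of order two from the uniform distribution. For example, fixing the levels of $s$ factors and leaving the others uniform gives $D_2(\nu)=s\log d$.

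\begin{theorem}\label{thm:main}
Let Assumption~\ref{assum} hold, let $T\ge T_0$, and put $\varepsilon=\big(C(\cF)+\log(2/\delta)\big)/(nT)$. With probability at least $1-2\delta$, the estimator \eqref{eq:erm} satisfies
\begin{align}
d^{-M}\sum_t\cE_t(\hat f)&\le C\varepsilon,\label{eq:avg}\\
\max_t\ \cE_t(\hat f)&\le H_\infty^2\,\big(Cd\,(1+M/R)\big)^{2R-1}\,\varepsilon.\label{eq:worst}
\end{align}
On the same event, for every distribution $\nu$ on $[d]^M$ and every $q\ge4$,
\begin{equation}\label{eq:shift}
\sum_t\nu(t)\,\cE_t(\hat f)\le\varepsilon\cdot\min\Big\{H_\infty^2\big(Cd\,(1+D_2(\nu)/R)\big)^{2R-1},\ \ e^{2D_2(\nu)/q}H_q^4\,(Cdq)^{2R-1}\Big\}.
\end{equation}
\end{theorem}

For fixed $d$, $R$ and $H_\infty$, a set of $O(M\log M)$ random sources thus controls each of the $d^M$ domains. The proof uses \eqref{eq:erm} only to bound the average excess risk on the sources. The conclusions hold for any $\hat f\in\cF$ with $\varepsilon$ replaced by that average.

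A \emph{non-adaptive design} is any deterministic or random choice of $t^1,\dots,t^T$ made before the data are seen, with repetitions allowed.

\begin{theorem}\label{thm:lower}
Let $M\ge4dR$ and $e\le H\le d^{M/5}$, and let $N\ge M\log d$ be an integer. For all $n$ and $T$ there is a class $\cF$ as in Assumption~\ref{assum}, with $H_\infty\le H$ and $\log|\cF|\le2N$, that has the following property. For every non-adaptive design and every estimator $\hat f$, there are $f^*\in\cF$ and a domain $\tau$ such that, with labels in $\{\pm1\}$,
\[
\cE_\tau(\hat f)\ \ge\ c^R\min\Big\{R^{-4R},\ H^2\Big(\frac{dM}{R}\Big)^{2R-1}\frac{N}{nT}\Big\}
\]
with probability at least $1/7$. The class consists of predictors $\ip{w_t}{\phi(x)}$ with $p=2$, where each coordinate of $w_t$ has rank at most $R$.
\end{theorem}

For $T\ge T_0$, constant $\delta$ and large enough $n$, this matches \eqref{eq:worst} up to $C^R$. The lower bound applies to the model of \cite{FHD} itself, and the estimator need not belong to $\cF$.

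\begin{remark}[The role of $p$]
If $R=rK$, each coordinate of $w_t$ in Theorem~\ref{thm:lower} can be split into $r$ coordinates of rank $K$. In the model of \cite{FHD} with $p=2r$, the exponent is therefore at least $pK-1$. The dependence on $p$ disappears if $\phi$ is known and $\int\phi\phi^\top dP$ has condition number $\kappa$. One then applies Theorems~\ref{thm:hyper} and~\ref{thm:sources} to each coordinate of $\hat w_t-w_t^*$. This gives Theorem~\ref{thm:main} with $K$ in place of $R$ and $\kappa\varepsilon$ in place of $\varepsilon$.
\end{remark}

\section{Conclusion}
Low rank gives more than generalization to a random new domain. Apart from the spikiness already present at rank one, it limits the error on every domain to $\Theta(dM/R)^{2R-1}$ times the error on random sources, and no non-adaptive design does substantially better. Three questions remain: the exact number of sources between Proposition~\ref{prop:count} and $T_0$, the gain from choosing sources adaptively, and the conditions under which an efficient algorithm attains the rate.

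\appendix
\section{Proofs in Section~\ref{sec:theory}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:hyper}}
We begin with an inequality for a single factor.

\begin{lemma}\label{lem:one}
Let $a,b:[d]\to\R^K$ satisfy $\E\ip ab=0$, and let $h\ge1$. Then
\[
\|a+b\|_q^2\le g\,\|a\|_2^2+\beta\,\|b\|_q^2
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] $4\le q<\infty$ and $\|a\|_\infty\le h\|a\|_2$, with $g=h^2$ and $\beta=q-1$.
\item[(ii)] $4\le q<\infty$ and $\|a\|_q\le h\|a\|_2$, with $g=h^{2+2\theta}$ and $\beta=5q/\theta$, where $0<\theta\le1$.
\item[(iii)] $q=\infty$ and $\|a\|_\infty\le h\|a\|_2$, with $g=(1+K/M)h^2$ and $\beta=3+M/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Case (iii) follows from $|a+b|^2\le(1+K/M)|a|^2+(1+M/K)|b|^2$. In the other cases we may assume $\|a\|_2=1$, since $a=0$ is trivial. We use the smoothness inequality
\begin{equation}\label{eq:smooth}
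\|a+b\|_q^2\le\|a\|_q^2+2\|a\|_q^{2-q}\,\E\big[|a|^{q-2}\ip ab\big]+(q-1)\|b\|_q^2 .
\end{equation}
To verify it, put $F(x)=\E|a+xb|^q$. By H\"older's inequality,
\[
F''\le q(q-1)\,\E\big[|a+xb|^{q-2}|b|^2\big]\le q(q-1)F^{1-2/q}\|b\|_q^2 .
\]
If $F$ has no zero, then $(F^{2/q})''\le\frac2qF^{2/q-1}F''\le2(q-1)\|b\|_q^2$. If $F$ has a zero, then $a$ is a multiple of $b$ and $(F^{2/q})''=2\|b\|_q^2$. Taylor's formula gives \eqref{eq:smooth}.

For (i), append the coordinate $(h^2-|a|^2)^{1/2}$ to $a$ and the coordinate $0$ to $b$. This does not decrease $|a+b|$ and leaves $\ip ab$ unchanged. Now $|a|$ is the constant $h$, so the middle term of \eqref{eq:smooth} vanishes.

For (ii), put $s=\|a\|_q\in[1,h]$ and $\rho=|a|/s$. Since $\E\ip ab=0$, the middle term equals
\[
2\,\E\big[(\rho^{q-2}-1)\ip ab\big]\le2s\,\E\big[|\rho^{q-1}-\rho|\,|b|\big].
\]
The number $\rho$ lies between $1$ and $\rho^{q-1}$. Together with the mean value theorem for $x\mapsto x^{2-2/q}$, this gives
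\[
|\rho^{q-1}-\rho|\le|\rho^{q-1}-1|\le2\,|\rho^{q/2}-1|\,\max(1,\rho)^{q/2-1}.
\]
We have $\E\rho^q=1$, and $\E\rho^{q/2}\ge(\E\rho^2)^{q/4}=s^{-q/2}$ because $q\ge4$. Therefore
\[
\E(\rho^{q/2}-1)^2\le2-2s^{-q/2}\le q\log s,\qquad \E\max(1,\rho)^q\le2 .
\]
By H\"older's inequality with exponents $2$, $2q/(q-2)$ and $q$, the middle term is at most
\[
4\sqrt2\,s\sqrt{q\log s}\,\|b\|_q\le2\theta s^2\log s+\frac{4q}{\theta}\|b\|_q^2 .
\]
Finally, $s^2(1+2\theta\log s)\le h^{2+2\theta}$ and $4q/\theta+q-1\le5q/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
The inequalities pass to limits, so let $f$ have the form \eqref{eq:train} with $u\ne0$. Fix one of the three cases of Lemma~\ref{lem:one}. Let $g_m$ be the value of $g$ for $h=h_{m,\infty}$ in cases (i) and (iii), and for $h=h_{m,q}$ in case (ii). Put
\[
B=\beta\,d^{1-2/q},\qquad G_m=g_1\cdots g_m,\qquad G_0=1 .
\]
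In all cases $g_m\ge1$ and $\beta\ge3$. The three inequalities of the theorem all follow from
\begin{equation}\label{eq:goal}
\|f\|_q^2\le G_MB^{K-1}\|f\|_2^2 .
\end{equation}

Let $z_0=v$ and $z_m=A_m(t_m)z_{m-1}$, with $t$ uniform. For a positive semidefinite matrix $Q$ define
\[
\cN_m(Q)=\|z_m^\top Qz_m\|_{q/2},\qquad \cL_m(Q)=\E\,z_m^\top Qz_m .
\]
Both are monotone in $Q$. The first is subadditive and positively homogeneous, and the second is linear. We claim that for every projection $\Pi$ of rank $r\ge1$,
\begin{equation}\label{eq:claim}
\cN_m(\Pi)\le G_m\,B^{K-r}\,\cL_m(\Pi).
\end{equation}
Taking $m=M$ and $\Pi=uu^\top/|u|^2$ gives \eqref{eq:goal}.

We prove \eqref{eq:claim} by induction on $m$, for all ranks together. It holds for $m=0$ because $z_0$ is deterministic. Let $m\ge1$, write $A=A_m$, and put $X=\E A^\top\Pi A$. Since $A$ is balanced and $t_m$ is independent of $z_{m-1}$,
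\[
0\preceq X\preceq I,\qquad\tr X=r,\qquad\cL_m(\Pi)=\cL_{m-1}(X).
\]
Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $X$, with orthonormal eigenvectors $e_1,\dots,e_K$. Set
\[
\Pi'=\sum_{i\le r}e_ie_i^\top,\qquad X_\perp=\sum_{i>r}\lambda_ie_ie_i^\top,\qquad \zeta=\sum_{i>r}\lambda_i=\sum_{i\le r}(1-\lambda_i).
\]
Each of the top $r$ eigenvalues is at least $1-\zeta$, so
\begin{equation}\label{eq:Xlower}
(1-\zeta)\Pi'+X_\perp\preceq X .
\end{equation}

\emph{Case 1: $\zeta\le1/2$.} Fix $z\in\R^K$, and define the functions $a=A\Pi'z$ and $b=\Pi A(I-\Pi')z$ on $[d]$. Then $\Pi Az=\Pi(a+b)$, and
\[
\E\ip ab=z^\top\Pi'X(I-\Pi')z=0,\qquad\|a\|_2^2=z^\top\Pi'z,\qquad\|b\|_2^2=z^\top X_\perp z .
\]
The hypothesis on $a$ in Lemma~\ref{lem:one} holds by the definition of spikiness. The lemma and \eqref{eq:atoms} give
\[
\|\Pi Az\|_q^2\le\|a+b\|_q^2\le g_m\,z^\top(\Pi'+BX_\perp)z .
\]
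Substituting $z=z_{m-1}$ and taking the $L_{q/2}$ norm over $t_1,\dots,t_{m-1}$, we obtain
\[
\cN_m(\Pi)\le g_m\,\cN_{m-1}(\Pi'+BX_\perp).
\]
For $i>r$, the matrix $\Pi_i=\Pi'+e_ie_i^\top$ is a projection of rank $r+1$, and $\sum_{i>r}\lambda_i\Pi_i=\zeta\Pi'+X_\perp$. (This sum is empty when $r=K$.) Since $B\ge2$,
\[
\Pi'+BX_\perp\preceq(1-2\zeta)\Pi'+B\sum_{i>r}\lambda_i\Pi_i .
\]
All coefficients on the right are nonnegative, so we can apply the induction hypothesis to each term. The larger rank of $\Pi_i$ compensates for the extra factor $B$:
\begin{align*}
\cN_m(\Pi)&\le G_m\Big((1-2\zeta)B^{K-r}\cL_{m-1}(\Pi')+B\cdot B^{K-r-1}\sum_{i>r}\lambda_i\cL_{m-1}(\Pi_i)\Big)\\
&=G_mB^{K-r}\,\cL_{m-1}\big((1-\zeta)\Pi'+X_\perp\big).
\end{align*}
By \eqref{eq:Xlower}, this is at most $G_mB^{K-r}\cL_m(\Pi)$.

\emph{Case 2: $\zeta>1/2$.} Here $r<K$. By \eqref{eq:atoms}, $\|\Pi Az\|_q^2\le d^{1-2/q}z^\top Xz$ for every $z$, so
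\[
\cN_m(\Pi)\le d^{1-2/q}\cN_{m-1}(X).
\]
Put $x_i=\min(1,3\lambda_i)$ and $\tilde X=\sum_ix_ie_ie_i^\top$, so that $X\preceq\tilde X\preceq3X$. If $\lambda_{r+1}\ge1/3$, then $x_1=\dots=x_{r+1}=1$. Otherwise $\sum_ix_i\ge(r-\zeta)+3\zeta$. In both cases $\sum_ix_i\ge r+1$. The polytope $\{x\in[0,1]^K:\sum_ix_i\ge r+1\}$ has integral vertices, so $\tilde X$ is a convex combination of projections of rank at least $r+1$. By the induction hypothesis,
\[
\cN_{m-1}(X)\le\cN_{m-1}(\tilde X)\le G_{m-1}B^{K-r-1}\cL_{m-1}(\tilde X)\le3G_{m-1}B^{K-r-1}\cL_m(\Pi).
\]
Since $3d^{1-2/q}\le B$ and $G_{m-1}\le G_m$, this proves \eqref{eq:claim}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sources}}
We use two standard results. The first is the relative deviation bound \cite{AST}. Consider a class of events with growth function $S$, and $T$ independent draws from a distribution $\mu$, with empirical distribution $\mu_T$. With probability at least $1-\delta$, every event $E$ in the class satisfies
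\[
\mu(E)-\mu_T(E)\le2\sqrt{\mu(E)\,\xi},\qquad\text{where }\ \xi=\frac{\log S(2T)+\log(4/\delta)}{T}.
\]
In particular, $\mu_T(E)\ge\mu(E)/2-2\xi$. The second is a consequence of Warren's theorem \cite{War}: $N\ge V$ polynomials of degree at most $k$ in $V$ real variables have at most $(8ekN/V)^V$ sign patterns in $\{-1,0,1\}^N$.

It suffices to treat tensors of the form \eqref{eq:train} with $K=2R$, since the conclusion passes to limits. By \eqref{eq:hyp2} with $q=4$ and $\theta=1$, they satisfy
\[
\|f\|_4^4\le\Lambda\|f\|_2^4,\qquad\Lambda=H_4^8(400d)^{2R-1}.
\]
Consider the events $\{t:f(t)^2>\lambda\}$, for all such $f$ and all $\lambda\in\R$. For fixed $t$, the quantity $f(t)^2-\lambda$ is a polynomial of degree at most $2M+4$ in $\lambda$ and the entries of $u$, $v$ and the cores. There are $V=4R^2dM+4R+1$ variables, so $S(2T)\le(16e(2M+4)T/V)^V$ for $T\ge V$. It follows that $\xi\le1/(16\Lambda)$ once
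\[
T\ge C\Lambda\big(V\log(\Lambda M)+\log(1/\delta)\big),
\]
and this is implied by $T\ge T_0$.

Work on the event of the relative deviation bound, and normalize $\|f\|_2=1$. The inequality $\min(x,\Lambda)\ge x-x^2/(4\Lambda)$ gives $\E\min(f^2,\Lambda)\ge3/4$. Hence
\begin{equation}\label{eq:trunc}
\frac1T\sum_{i=1}^T\min\big(f(t^i)^2,\Lambda\big)=\int_0^\Lambda\mu_T(f^2>\lambda)\,d\lambda\ge\frac12\cdot\frac34-2\xi\Lambda\ge\frac14 ,
\end{equation}
which proves the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:count}}
Put $k=2R-1$. If the set has fewer than $d^k$ elements, some pattern $(\tau_1,\dots,\tau_k)$ does not occur in their first $k$ coordinates. Let $\chi_m=\one[t_m=\tau_m]$. Taking the $k$th finite difference of a polynomial in $j$ gives
\begin{equation}\label{eq:subcube}
\sum_{j=0}^k(-1)^{k-j}\binom kj\prod_{m\le k}(1+j\eta\chi_m)=k!\,\eta^k\prod_{m\le k}\chi_m .
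\end{equation}
The right side is a nonzero tensor that vanishes on the set. Separating odd and even $j$ writes it as the difference of two tensors of rank at most $R$.

If the set has at most $(d-1)M$ elements, then some nonzero additive tensor $s$ vanishes on it, because additive tensors form a space of dimension $(d-1)M+1$. The rank-one tensors $e^{\eta s}$ and $1$ are distinct and agree on the set.

In both constructions all factor vectors tend to the constant $1$ as $\eta\to0$. So $H_\infty\le H$ for small $\eta>0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Error on the sources.} This step is the standard analysis of least squares. Condition on the sources, and write $\cE_S(g)=\frac1T\sum_i\cE_{t^i}(g)$. Take a $1/(nT)$-cover of $\cF$ by $e^{C(\cF)}$ functions with values in $[-1,1]$. For $g$ in the cover, the variables
\[
Z_{ij}(g)=\big(g(t^i,x_{ij})-y_{ij}\big)^2-\big(f^*(t^i,x_{ij})-y_{ij}\big)^2
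\]
are independent. They satisfy $|Z_{ij}|\le4$, $\E Z_{ij}=\cE_{t^i}(g)$ and $\E Z_{ij}^2\le16\,\cE_{t^i}(g)$. Let $\bar Z(g)$ be their average. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $g$ in the cover satisfies
\[
\cE_S(g)\le\bar Z(g)+\sqrt{32\,\cE_S(g)\,\varepsilon}+C\varepsilon,
\]
and hence $\cE_S(g)\le2\bar Z(g)+C\varepsilon$. Choose $g$ within $1/(nT)$ of $\hat f$. Since $\bar Z(\hat f)\le0$, we have $\bar Z(g)\le4/(nT)$. Also $\cE_S(\hat f)\le\cE_S(g)+4/(nT)$. Thus $\cE_S(\hat f)\le C\varepsilon$.

\emph{Transfer.} By \eqref{eq:diff}, the tensor $\Delta_x=\hat f(\cdot,x)-f^*(\cdot,x)$ lies in $\cT_{2R}$ for every $x$. On the event of Theorem~\ref{thm:sources},
\[
d^{-M}\sum_t\cE_t(\hat f)=\int\|\Delta_x\|_2^2\,dP(x)\le4\,\cE_S(\hat f)\le C\varepsilon .
\]
This is \eqref{eq:avg}. Write $\cE$ for the tensor $t\mapsto\cE_t(\hat f)$. Let $\Gamma_q$ be any of the constants that Theorem~\ref{thm:hyper} gives for the exponent $q$ when $K=2R$. By Minkowski's inequality,
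\[
\|\cE\|_{q/2}\le\int\|\Delta_x\|_q^2\,dP(x)\le C\,\Gamma_q\,\varepsilon .
\]
The choice $q=\infty$ gives \eqref{eq:worst}.

For \eqref{eq:shift}, let $\psi=d^M\nu$, so that $\|\psi\|_1=1$ and $\|\psi\|_2^2=e^{D_2(\nu)}$. For $q\ge4$, interpolation between these norms gives $\|\psi\|_{q/(q-2)}\le\|\psi\|_2^{4/q}=e^{2D_2(\nu)/q}$. By H\"older's inequality,
\[
\sum_t\nu(t)\,\cE_t(\hat f)\le e^{2D_2(\nu)/q}\,\|\cE\|_{q/2}\le C\,e^{2D_2(\nu)/q}\,\Gamma_q\,\varepsilon .
\]
The first bound in \eqref{eq:shift} follows from \eqref{eq:hyp1} with $q=4+D_2(\nu)/R$. The second follows from \eqref{eq:hyp2} with $\theta=1$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We construct two tensors whose difference is much larger at one domain $\tau$ than at a typical domain. We then choose $\tau$ at random, so that every fixed source is typical.

\emph{The two tensors.} Put $k=2R-1$ and $L=\lceil M/2\rceil$, so that $L\ge dk$. For $\tau\in[d]^M$ let
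\[
\ell_\tau(t)=\sum_{m\le L}\Big(\one[t_m=\tau_m]-\frac1d\Big),\qquad
\omega_\tau(t)=\prod_{m>L}\big(\gamma+(1-\gamma)\one[t_m=\tau_m]\big).
\]
As $\gamma$ runs through $[0,1]$, the value $\|\omega_\tau\|_2^2$ runs through $[d^{-(M-L)},1]$. Since $M-L\ge2M/5$, we can choose $\gamma$ so that $\|\omega_\tau\|_2=e/H$. For a number $0<\eta\le1/(kL)$ to be chosen below, put $z=e^{\eta\ell_\tau}$ and
\[
f_\tau^\pm=\frac{\omega_\tau}{6}\cdot\frac{(z+1)^k\pm(z-1)^k}{2^k}.
\]
For either sign, the second fraction is a convex combination of $R$ of the powers $z^0,\dots,z^k$. Each $\omega_\tau z^j$ has rank one, and $z^j\le e$. So $f_\tau^\pm$ has rank at most $R$ and takes values in $[0,1/2]$. In a mode $m\le L$, the entries of each factor vector are within a ratio $e^{1/L}$ of each other. The modes $m>L$ together have spikiness $\|\omega_\tau\|_\infty/\|\omega_\tau\|_2=H/e$. All these tensors therefore share a profile with $H_\infty\le H$.

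Their difference is $\Delta_\tau=f_\tau^+-f_\tau^-=\frac13\,\omega_\tau\big((z-1)/2\big)^k$. Its value at $\tau$ does not depend on $\tau$. Since $\ell_\tau(\tau)\ge L/2$,
\begin{equation}\label{eq:gap}
\Delta_0:=\Delta_\tau(\tau)\ge\tfrac13(\eta L/4)^k .
\end{equation}
Now fix $t$ and let $\tau$ be uniform. Then $\ell_\tau(t)$ is a centered binomial variable with parameters $L$ and $1/d$, and it is independent of $\omega_\tau(t)$. By Bernstein's inequality its $L_{2k}$ norm is at most $C(\sqrt{kL/d}+k)$. Since $L\ge dk$, there is an absolute constant $C_0$ with
\begin{equation}\label{eq:binom}
\E\,\ell_\tau(t)^{2k}\le(C_0kL/d)^k .
\end{equation}
Using $|z-1|\le2\eta|\ell_\tau|$ and $e^2<9$, we get
\begin{equation}\label{eq:typical}
\E_\tau\,\Delta_\tau(t)^2\le H^{-2}\big(C_0\eta^2kL/d\big)^k\qquad\text{for every }t .
\end{equation}

\emph{The class.} Let $P$ be uniform on $[N]$. For $\tau\in[d]^M$ and $\sigma\in\{+,-\}^N$ put $f_{\tau,\sigma}(t,x)=f_\tau^{\sigma_x}(t)$. This equals $\ip{w_t}{\phi(x)}$, where $w_t=(f_\tau^+(t),f_\tau^-(t))$ and $\phi(x)$ is one of the two standard basis vectors. The class $\cF$ of these predictors has at most $d^M2^N\le e^{2N}$ elements.

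\emph{Testing.} We follow Assouad's method. Draw $\tau$ and $\sigma$ uniformly and independently of the design. We may reveal $\tau$ to the estimator once the design is fixed. Let $\mathbb P_\sigma$ be the joint law of $\tau$, the design and the data, given $\sigma$. Two distributions on $\{\pm1\}$ with means $a,b\in[0,1/2]$ have Kullback--Leibler divergence at most $(a-b)^2/(1-b^2)\le\frac43(a-b)^2$. If $\sigma$ and $\sigma'$ differ in one position, the chain rule and \eqref{eq:typical} give
\[
\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma'})\le\frac43\cdot\frac{nT}{NH^2}\big(C_0\eta^2kL/d\big)^k .
\]
Let $\eta$ be the largest number in $(0,1/(kL)]$ for which the right side is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. So every guess of a single sign $\sigma_x$ is wrong with probability at least $1/4$.

Guess $\sigma_x$ by rounding $\hat f(\tau,x)$ to the nearer of $f_\tau^+(\tau)$ and $f_\tau^-(\tau)$. The fraction of wrong guesses has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. Each wrong guess means a squared error of at least $\Delta_0^2/4$. Hence $\cE_\tau(\hat f)\ge\Delta_0^2/32$ with probability at least $1/7$, and the same holds for some fixed pair $(\tau,\sigma)$.

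If $\eta=1/(kL)$, then \eqref{eq:gap} gives $\Delta_0^2\ge(4k)^{-2k}/9\ge c^RR^{-4R}$. Otherwise the bound on the divergence equals $1/2$, and \eqref{eq:gap} gives
\[
\Delta_0^2\ge\frac1{24}\cdot\frac{NH^2}{nT}\Big(\frac{dL}{16C_0k}\Big)^k\ge c^R\,H^2\Big(\frac{dM}{R}\Big)^{2R-1}\frac N{nT}.
\]
This proves the theorem.\qed

\section{More Discussion of Section~\ref{sec:theory}}\label{app:sharp}
\paragraph{Sharpness of Theorem~\ref{thm:hyper}.} Let $k=K-1\ge1$ and $\ell(t)=\sum_{m\le M}(\one[t_m=1]-1/d)$. The tensor $\sin^k(\eta\ell)$ is a linear combination of $\cos(j\eta\ell)$ and $\sin(j\eta\ell)$ over the nonnegative $j\in\{k,k-2,\dots\}$. Each $j>0$ needs one rotation block of size two, and $j=0$ needs a block of size one. The total size is $K$. Dividing by $\eta^k$ and letting $\eta\to0$ shows that $\ell^k\in\cT_K$ with $H_\infty=1$.

As $M\to\infty$, the normalized moments of $\ell$ converge to Gaussian moments. So $\|\ell^k\|_q^2/\|\ell^k\|_2^2\ge(cq)^{K-1}$ for large $M$, and the power of $q$ in \eqref{eq:hyp1} and \eqref{eq:hyp2} is optimal. For $M\ge dk$, the bound \eqref{eq:binom} with $L=M$ gives $\|\ell^k\|_\infty^2/\|\ell^k\|_2^2\ge(cdM/K)^{K-1}$, which matches \eqref{eq:hyp3} up to $C^K$. Finally, the tensor \eqref{eq:subcube} with $k=K-1\le M$ has rank at most $K$, with $H_\infty$ arbitrarily close to one. It satisfies $\|f\|_q^2/\|f\|_2^2=d^{(1-2/q)(K-1)}$, so the power of $d$ is optimal as well.

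\paragraph{Inaccessible domains.} The terms in \eqref{eq:trunc} are bounded by $\Lambda$. Theorem~\ref{thm:sources} therefore survives the deletion of any $T/(8\Lambda)$ sources, with $8$ in place of $4$. Suppose that a fixed set of domains of density at most $1/(16\Lambda)$ cannot be visited, and that we discard the draws that fall in it. By a Chernoff bound, at most $T/(8\Lambda)$ draws are discarded with probability at least $1-\delta$. The conclusions of Theorem~\ref{thm:main} then hold with probability at least $1-3\delta$, including on the inaccessible domains. By \eqref{eq:subcube}, no such statement is possible at density $d^{-(2R-1)}$. The admissible density is thus optimal up to the factor $C^RH_4^8$.

\end{document}
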